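# Polynomial Higher-Order GNNs on Dense Random Graphs: Exact Low-Degree Expressivity and Sharp Noise Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks (GNNs), including full-spectrum GNNs, are usually compared through worst-case isomorphism tests. These tests do not separate architectures on random graphs, which the 1-dimensional Weisfeiler–Leman test already identifies. We give an exact average-case theory for polynomial networks of degree $D=o(\log n/\log\log n)$, with arbitrary width and weights, on $G(n,p)$ with fixed $p$.

If an architecture computes the homomorphism counts of a minor-closed family $\mathcal F$, its least squared error on any target is asymptotically the target's Fourier weight outside the members of $\mathcal F$ with at most $D$ edges. This fails at degree $C\log n$.

When $\mathcal F$ is also closed under disjoint unions and gluing at a vertex, we find the sharp threshold for recognizing and aligning a $\rho$-correlated copy of the graph, with embeddings read at inverse-polynomial precision and aligned by pairwise scores. It is $\rho^2=\alpha(\mathcal F)$, the reciprocal growth rate of $\mathcal F$. The threshold is Otter's constant $0.338\ldots$ at order one and at most $1/4$ for second-order full-spectrum GNNs. It decreases strictly with the order $k$, at the rate $\Theta(\log k/k)$.

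## 1 Introduction

A standard way to strengthen a GNN is to let it act on tuples of nodes. Wang et al. (2026) carry this out for spectral models: their FSpecGNN filters node-pair signals with a function of two eigenvalues. They compare it with Local 2-GNN, one level of a hierarchy in which each architecture is described by the graphs whose homomorphisms it can count (Dvořák, 2010; Zhang et al., 2024). The separations in this hierarchy come from specially built graphs (Cai et al., 1992). Almost every graph is already identified by the 1-dimensional Weisfeiler–Leman test, or 1-WL (Babai et al., 1980). So the hierarchy leaves a basic question open: *on typical graphs, what does lifting gain, and how much?*

**Our contributions.** We answer this for polynomial networks on $G(n,p)$ with fixed $p$. The negative results assume degree $o(\log n/\log\log n)$, and place no other limit on depth, hidden width or weights.

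The expressivity is **exact**. Signed subgraph counts form an orthonormal basis of graph functions. For every minor-closed family $\mathcal F$, Theorem 3.4 shows that homomorphism counts from $\mathcal F$ span asymptotically the same space as signed counts from $\mathcal F$. The key is Theorem 3.3: to approximate the signed count of $H$, homomorphism counts of *minors* of $H$ suffice. Proposition 3.5 shows that the degree restriction is optimal up to a factor of about $\log\log n$.

The gain is **quantitative**. Consider testing for, and aligning, a noisy copy of the graph with edge correlation $\rho$. Embeddings are read at precision $n^{-1/20}$, and alignment uses any pairwise score. Theorem 4.1 gives the sharp threshold $\rho^2=\alpha(\mathcal F)$. For the family $\mathcal L_k$ of order-$k$ FSpecGNNs and the family $\mathcal T_k$ of $k$-dimensional folklore WL, Theorems 4.2 and 4.3 give

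$$0.338\ldots=\alpha(\mathcal L_1)>\tfrac14\ge\alpha(\mathcal L_2)>\alpha(\mathcal T_2)>\alpha(\mathcal L_3)>\alpha(\mathcal T_3)>\cdots,\qquad \alpha(\mathcal L_k)=\Theta\Big(\frac{\log k}{k}\Big).$$

In this setting, every step of the hierarchy tolerates strictly more noise on the same random graph model.

## 2 Preliminaries

**Notations.** Fix $p\in(0,1)$. Let $G\sim G(n,p)$ have node set $V=[n]$, and identify $G$ with its adjacency matrix. Let $L$ be its combinatorial Laplacian and $J$ the all-ones matrix. Put

$$A=\frac{G-p(J-I)}{\sqrt{p(1-p)}}.$$

Constants may depend on $p$, $\rho$ and $\mathcal F$. Except in Section 3.1 and Proposition 3.5, $D=o(\log n/\log\log n)$, so that $(\log n)^{O(D)}=n^{o(1)}$.

**Patterns and families.** A *pattern* $H$ is a simple graph with no root (graph level) or one root (node level). Its non-root vertices are called *free*, and none of them is isolated. It has $v(H)$ free vertices and $e(H)$ edges. At node level the root is always sent to the node under consideration, and minors keep the root.

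For a class of graphs $\mathcal F$ and a fixed level, let $\mathcal F_D$ be the set of patterns in $\mathcal F$ with at most $D$ edges, up to isomorphism. There are at most $(13K)^K$ patterns with $K\ge 1$ edges, so $|\mathcal F_D|=n^{o(1)}$. Define

$$\mathcal H_D(\mathcal F)=\operatorname{span}\{\hom(H,\cdot):H\in\mathcal F_D\},$$

where the coefficients may depend on $n$ in any way.

**Definition 2.1.** A class $\mathcal F$ is *admissible* if it contains $K_2$ and is closed under minors, disjoint unions, and gluing two members at one vertex. Let $c_K$ count its unlabeled connected members with $K$ edges, and put

$$\alpha(\mathcal F)=\lim_{K\to\infty}c_K^{-1/K}.$$

The limit exists by Lemma F.1. For forests it is Otter's constant $0.338\ldots$ (Otter, 1948).

**Signed counts.** Let $\mathcal C_H$ be the set of edge sets of copies of $H$ in the complete graph on $V$, with the root in place. The *signed count* of $H$ is

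$$\psi_H=|\mathcal C_H|^{-1/2}\sum_{E\in\mathcal C_H}\prod_{e\in E}A_e .$$

These are the normalized orbit sums of the $p$-biased Fourier basis. They therefore form an orthonormal basis of the invariant graph functions, or of the equivariant node functions (see Janson, 1994). We write $\|\cdot\|_q$ for the $L^q$ norm over $G$, and $\|\cdot\|=\|\cdot\|_2$.

**Lemma 2.2** (Rado, 1942; see Oxley, 2011, §11.2). *Let $(S_i)_{i\in X}$ be finitely many subsets of a matroid. The largest independent set whose elements can be drawn from distinct $S_i$ has size*

$$\min_{Y\subseteq X}\Big(\operatorname{rank}\bigcup_{i\in Y}S_i+|X\setminus Y|\Big).$$

**Lemma 2.3** (Hypercontractivity; O'Donnell, 2014). *A polynomial $f$ of degree $K$ in independent Bernoulli$(p)$ variables, or in Gaussian variables, satisfies $\|f\|_q\le(Cq)^{K/2}\|f\|$ for $q\ge2$.*

## 3 Full-Spectrum GNNs on Random Graphs

### 3.1 Polynomial Networks and Their Families

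**Definition 3.1.** A *polynomial FSpecGNN of order $k$* computes signals on $V^k$, each with a degree.

- The inputs $1$ and $\mathbf 1[u_i=u_j]$ have degree 0. The inputs $G_{u_iu_j}$ and $\deg(u_i)$ have degree 1.
- A linear combination has the largest degree of its terms. A pointwise product has the sum of the degrees of its factors.
- Applying $L$ along a coordinate adds 1 to the degree. Applying $J$ along a coordinate adds 0.

The readout sums over all coordinates (graph level), or over all but the first (node level).

This covers multivariate polynomial filters with polynomial activations. On a connected graph, $J/n$ is the spectral filter that keeps only frequency zero.

Order one is polynomial message passing. It includes the scalable layer $\sigma(h(L)\,\varepsilon\,f(L)HW)$ of Wang et al. whenever $\sigma$ is polynomial and $\varepsilon$ is supported on the diagonal and the edges, with entries polynomial in the endpoint features.

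Let $\mathcal L_k$ be the class of minors of Cartesian products $T\square K_k$ with $T$ a tree. These classes were introduced by Colin de Verdière (1998). Let $\mathcal T_k$ be the class of graphs of treewidth at most $k$, which is the family of $k$-dimensional folklore WL (Dvořák, 2010).

**Proposition 3.2.** *The outputs of degree at most $D$ of order-$k$ polynomial FSpecGNNs are exactly $\mathcal H_D(\mathcal L_k)$. The classes $\mathcal L_k$ and $\mathcal T_k$ are admissible, and*

$$\text{forests}=\mathcal L_1=\mathcal T_1\subsetneq\mathcal L_2\subsetneq\mathcal T_2\subsetneq\mathcal L_3\subsetneq\mathcal T_3\subsetneq\cdots.$$

See Appendix C for the proof.

### 3.2 Average-Case Expressivity

An exact subgraph count expands into homomorphism counts of all loopless quotients of the pattern (Curticapean et al., 2017). Quotients can have much larger treewidth than the pattern. On random graphs, minors are enough.

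**Theorem 3.3.** *Let $D=o(\log n/\log\log n)$. For every pattern $H$ with at most $D$ edges there is a linear combination $b_H$ of homomorphism counts of minors of $H$ such that*

$$\|b_H-\psi_H\|\le n^{-1/2+o(1)},$$

*uniformly in $H$. The coefficient of $\hom(H,\cdot)$ is nonzero, and all other terms have fewer edges.*

A dimension count turns this into a two-sided statement.

**Theorem 3.4.** *Let $\mathcal F$ be minor-closed and $D=o(\log n/\log\log n)$. Every graph-level or node-level target $y$ with $\|y\|\le1$ satisfies*

$$\min_{f\in\mathcal H_D(\mathcal F)}\|y-f\|^2=\sum_{H\notin\mathcal F_D}\langle y,\psi_H\rangle^2+O\big(n^{-1/2+o(1)}\big).$$

Both theorems are proved in Appendix D. They give a dichotomy for a fixed pattern $H$. If $H\in\mathcal F$, its signed count is computed with vanishing error. Otherwise every output has vanishing correlation with it, however the weights are chosen to cancel.

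For example, second-order FSpecGNNs approximate the signed count of cycles of every fixed length. In the worst case, even 2-dimensional folklore WL determines cycle counts only up to length seven (Arvind et al., 2020).

### 3.3 Necessity of a Degree Bound

**Proposition 3.5.** *For every fixed pattern $H$ and large $n$, some order-one polynomial network of degree $O_H(\log n)$ has an output $f$ with $\|f-\psi_H\|\le1/n$.*

The proof is in Appendix E.2. Taking $H$ to be a triangle shows that Theorem 3.4 fails for forests at degree $C\log n$.

## 4 Application to Noisy Graph Isomorphism

### 4.1 The Noise Threshold of an Architecture

**Model Assumption.** Fix $\rho\in(0,1)$ and let $\pi$ be a uniform permutation of $V$. We call $G'$ a *noisy copy* of $G$ if, given $\pi$, the pairs $(G_{uw},G'_{\pi(u)\pi(w)})$ with $u<w$ are independent, with Bernoulli$(p)$ marginals and correlation $\rho$.

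An *$\mathcal F$-encoder of degree $D$* is a list of $m\le n^{1/20}$ functions in $\mathcal H_D(\mathcal F)$, each of norm at most 1. It is applied to both graphs. Each output number is read with an independent $N(0,\eta^2)$ error, where $\eta=n^{-1/20}$. There are two tasks.

- *Testing.* An arbitrary test receives the two graph-level embeddings. It decides whether $G'$ is a noisy copy of $G$ or is independent of $G$.
- *Alignment.* An arbitrary measurable score $s(X_u,Y_w)$ compares the node embeddings $X_u$ of $G$ and $Y_w$ of $G'$. Nodes are then matched by highest score or by a maximum-score assignment. Ties are broken by i.i.d. continuous secondary scores.

**Theorem 4.1.** *Let $\mathcal F$ be admissible, and adopt the model above.*

1. *If $\rho^2>\alpha(\mathcal F)$, there are $\mathcal F$-encoders of degree $O(\log\log n)$, with $(\log n)^{O(1)}$ outputs, for which both testing errors tend to zero and the inner-product score recovers all of $\pi$ with high probability.*
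2. *If $\rho^2<\alpha(\mathcal F)$, take any $\mathcal F$-encoders of degree $o(\log n/\log\log n)$. Every test with vanishing false-positive rate has vanishing power. Every score matches $o(n)$ nodes correctly in expectation.*

The proof is in Appendix E. Each connected member of $\mathcal F$ with $K$ edges supplies a nearly Gaussian feature with correlation $\rho^K$ across the two graphs. The total information is governed by $\sum_Kc_K\rho^{2K}$.

### 4.2 How the Threshold Depends on the Order

**Theorem 4.2.** *If $\mathcal F\subsetneq\mathcal F'$ are admissible and $\mathcal F$ has bounded treewidth, then $\alpha(\mathcal F')<\alpha(\mathcal F)$.*

**Theorem 4.3.** *We have $\alpha(\mathcal L_2)\le1/4$. As $k\to\infty$, both $\alpha(\mathcal L_k)$ and $\alpha(\mathcal T_k)$ are $\Theta(\log k/k)$, with absolute constants.*

Both are proved in Appendix F. In the model of Section 4.1, first-order networks fail and second-order FSpecGNNs succeed whenever $0.5<\rho<0.58$. As $\rho\to0$, the least order that succeeds is $\Theta(\rho^{-2}\log(1/\rho))$.

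The encoders are explicit, and their treewidth-$k$ homomorphism counts take time $n^{k+1+o(1)}$. Exact alignment therefore takes time $n^{3+o(1)}$ for $\rho>1/2$, and $n^{O(\rho^{-2}\log(1/\rho))}$ for small fixed $\rho$.

## 5 Related Works

Zhang et al. (2024) determine worst-case homomorphism families of many GNNs, and Puny et al. (2023) study which equivariant polynomials a GNN computes exactly. Proposition 3.2 is a statement of this kind.

Jones and Pesenti (2024), following Bayati et al. (2015), show that first-order polynomial iterations on Wigner matrices are asymptotically described by trees. This is essentially the forest case of Theorem 3.4 at constant degree. Beyond forests, non-injective terms can exceed the signed count by powers of $n$, and they have to be cancelled without leaving the family.

Mao et al. (2023, 2024) introduced signed tree counts for testing and alignment above Otter's constant, and our score is modeled on theirs. Cheng et al. (2026) reach that constant in near-quadratic time on sparse graphs. Ding and Li (2022) align Gaussian matrices at every constant correlation, with a running-time exponent that is a high power of $1/\rho$. Ding et al. (2023) give low-degree evidence of hardness for vanishing correlation and for sparse graphs. These works do not give thresholds for higher-order architectures.

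Alignment has been used to compare GNNs by Azizian and Lelarge (2021), and by Lagesse and Lelarge (2025), who also relate it to the WL hierarchy. Noisy isomorphism as a measure of expressivity is also the topic of arXiv:2612.10158.

## 6 Conclusion

For low-degree polynomial networks on dense random graphs, the homomorphism family of an architecture determines its approximation error on every target. The growth rate of that family determines how much noise it tolerates. In this regime, each lift to a higher order gives a strict gain on typical inputs.

## References

- Arvind, Fuhlbrück, Köbler, Verbitsky. On Weisfeiler–Leman invariance: subgraph counts and related graph properties. *JCSS*, 2020.
- Azizian, Lelarge. Expressive power of invariant and equivariant graph neural networks. *ICLR*, 2021.
- Babai, Erdős, Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
- Bayati, Lelarge, Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
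- Cai, Fürer, Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Chatterjee. A new method of normal approximation. *Ann. Probab.*, 2008.
- Cheng, Wang, Ying. Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281, 2026.
- Colin de Verdière. Multiplicities of eigenvalues and tree-width of graphs. *JCTB*, 1998.
- Curticapean, Dell, Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.
- Ding, Du, Li. Low-degree hardness of detection for correlated Erdős–Rényi graphs. arXiv:2311.15931, 2023.
- Ding, Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677, 2022.
- Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
- Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. AMS*, 1994.
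- Jones, Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.
- Lagesse, Lelarge. Graph alignment for benchmarking graph neural networks and learning positional encodings. arXiv:2505.13087, 2025.
- Mao, Wu, Xu, Yu. Random graph matching at Otter's threshold via counting chandeliers. *STOC*, 2023.
- Mao, Wu, Xu, Yu. Testing network correlation efficiently via counting trees. *Ann. Statist.*, 2024.
- McDiarmid, Steger, Welsh. Random planar graphs. *JCTB*, 2005.
- *Noisy isomorphism: Robust expressivity of graph neural networks.* arXiv:2612.10158, 2026.
- O'Donnell. *Analysis of Boolean Functions.* Cambridge, 2014.
- Otter. The number of trees. *Ann. Math.*, 1948.
- Oxley. *Matroid Theory*, 2nd ed. Oxford, 2011.
- Puny, Lim, Kiani, Maron, Lipman. Equivariant polynomials for graph neural networks. *ICML*, 2023.
- Rado. A theorem on independence relations. *Quart. J. Math.*, 1942.
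- Wang, Bo, Li, Xia. Full-spectrum graph neural networks: expressive and scalable. *ICML*, 2026. arXiv:2605.05759.
- Zhang, Gai, Du, Ye, He, Wang. Beyond Weisfeiler–Lehman: a quantitative framework for GNN expressiveness. *ICLR*, 2024.

## A Arrangement of the Appendix

- Appendix B states the limitations.
- Appendix C proves Proposition 3.2.
- Appendix D proves Theorems 3.3 and 3.4.
- Appendix E proves Theorem 4.1 and Proposition 3.5.
- Appendix F proves Theorems 4.2 and 4.3.

## B Discussions and Potential Limitations

**Activations and degree.** The negative results concern polynomial hidden layers. The final test or score is arbitrary, but hidden ReLU or softmax layers are not covered. Degrees between $\log n/\log\log n$ and $\log n$ remain open.

**Model and decoder.** We do not treat $p\to0$ or the critical point $\rho^2=\alpha(\mathcal F)$. The alignment lower bound covers pairwise scores followed by nearest-neighbor matching or assignment. It does not cover decoders that consult the graphs again or otherwise process all embeddings jointly.

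## C Algebraic Description of Polynomial Full-Spectrum Networks

*Proof of Proposition 3.2.* Since $L+G=\operatorname{diag}(\deg)$, we may propagate with $G$ in place of $L$. The input $\deg(u_i)$ is then redundant.

**Outputs.** A *diagram* is a rooted tree $T$ with one of the matrices $I,G,J$ on each edge of $T\square K_k$. To obtain its signal, fix the root layer to $(u_1,\dots,u_k)$, multiply the matrix entries along all edges, and sum over the other vertices.

The inputs are one-layer diagrams. Propagation adds a new root layer. A product joins two root layers to a new one by $I$-edges. Conversely, these operations evaluate any diagram from the leaves upward, with degree equal to its number of $G$-edges. So the signals of degree at most $D$ are spanned by the diagrams with at most $D$ such edges.

Contract the $I$-edges and delete the $J$-edges. Parallel $G$-edges merge, a loop gives zero, and an isolated free vertex gives a factor $n$. Hence the readout of a diagram is a multiple of the homomorphism count of a minor of $T\square K_k$. Every minor arises, with any root, after choosing the root layer and permuting coordinates.

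**Admissibility.** Joining two trees by an edge realizes both disjoint union and gluing at a vertex in $\mathcal L_k$. Admissibility of $\mathcal T_k$ is standard, and $\mathcal L_1=\mathcal T_1$ is the class of forests.

**Inclusions.** Pass between adjacent layers of $T\square K_k$ one coordinate at a time. This gives a tree decomposition of width at most $k$, in which each bag of size $k+1$ has two neighbors, both of size at most $k$. Minors inherit such a decomposition, so $\mathcal L_k\subseteq\mathcal T_k$.

For $k\ge2$, take $K_{k+1}$ and add three vertices joined to three different $k$-subsets. This graph lies in $\mathcal T_k$. In a decomposition as above the clique is a bag, and two added vertices lie in the same branch at that bag. The neighboring bag in that branch contains both of their neighborhoods, so it has $k+1$ vertices. Thus the graph is not in $\mathcal L_k$.

Given a width-$k$ decomposition on a tree $T$, color the vertices with $k+1$ colors, injectively in each bag. Represent a vertex by its subtree of $T$ times its color. This shows $\mathcal T_k\subseteq\mathcal L_{k+1}$. Finally, $K_{k+2}$ is a minor of $K_2\square K_{k+1}$ and is not in $\mathcal T_k$. ∎

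## D Expressivity on Random Graphs

### D.1 Wick Sums

**Lemma D.1.** *Attach i.i.d. variables to the pairs of nodes. Let $Q$ be a simple graph with some vertices pinned to distinct nodes and $v$ free vertices, $z$ of them isolated. Give each edge a mean-zero function of the variable on its image, and let $\Lambda$ bound the product of their sup norms. The sum of the product over all injective placements has norm at most $\Lambda\sqrt{v!}\,n^{(v+z)/2}$.*

*Proof.* The isolated free vertices give a constant factor at most $n^z$. The others have at most $n^{v-z}$ placements. Two placements give orthogonal terms unless they use the same set of nodes. ∎

For bounded variables $(X_e)_{e\in E}$, the *Wick product* $[X^E]$ is the coefficient of $\prod_et_e$ in

$$\exp\Big(\sum_et_eX_e\Big)\Big/\mathbb E\exp\Big(\sum_et_eX_e\Big).$$

It factorizes over independent groups of variables and has mean zero if $E\ne\emptyset$. It vanishes if some $X_e$ is identically zero. For a single centered variable it equals that variable. Expanding the denominator in joint cumulants $\kappa$ gives

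$$\prod_{e\in E}X_e=\sum_{\mathcal B}\ \prod_{B\in\mathcal B}\kappa(X_e:e\in B)\ \big[X^{E\setminus\bigcup\mathcal B}\big],\tag{1}$$

where $\mathcal B$ ranges over sets of disjoint nonempty subsets of $E$. The inverse formula has the same form, with $-\kappa$ in place of $\kappa$.

Let $F$ be a multigraph with at most one root. Summing over all maps $\varphi:V(F)\to V$ with the root in place, define

$$h(F)=\sum_\varphi\prod_{e\in E(F)}A_{\varphi(e)},\qquad w(F)=\sum_\varphi\Big[\prod_{e\in E(F)}A_{\varphi(e)}\Big].$$

The matrix $A$ is a combination of $G$, $I$ and $J$. Hence $h(F)$ is a combination of homomorphism counts of simple minors of $F$. If $F$ is simple, $F$ itself has a nonzero coefficient and the other terms have fewer edges.

**Lemma D.2.** *Let $F$ have at most $D$ edges and $v\le2D$ free vertices, $z$ of them isolated. Then $\|w(F)\|\le n^{(v+z)/2+o(1)}$. If $F=H$ is a pattern, then*

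$$\|w(H)-\nu_H\psi_H\|\le n^{(v-1)/2+o(1)},\qquad \nu_H:=\operatorname{aut}(H)|\mathcal C_H|^{1/2}\ge(1-o(1))n^{v/2}.$$

*Proof.* Remove the isolated free vertices, which give a factor $n^z$. Split the remaining maps according to which vertices coincide. There are $n^{o(1)}$ cases.

If an edge becomes a loop, the term vanishes because $A_{uu}=0$. Otherwise the Wick product is a product of mean-zero functions of distinct entries of $A$. The $j$-th cumulant $\kappa_j$ of an entry satisfies $|\kappa_j|\le(Cj)^j$, so this product is bounded by $n^{o(1)}$.

By Lemma D.1, a case with $v'\le v-z$ distinct free vertices has norm at most $n^{v'/2+o(1)}$. For a pattern, the injective case equals $\nu_H\psi_H$, and all other cases have $v'\le v-1$. The bound on $\nu_H$ holds because $\operatorname{aut}(H)|\mathcal C_H|$ counts injective placements. ∎

### D.2 Foldings

Fix a pattern $H$. A *fold* is a set $B$ of $j\ge2$ edges together with one of the following.

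- An orientation of $B$, up to reversing all its edges. This fold identifies all tails with each other and all heads with each other. Its weight is $\kappa_j$.
- The instruction to identify all endpoints of $B$. Its weight is $-2^{j-1}\kappa_j$.

For a map $\varphi$, the cumulant $\kappa(A_{\varphi(e)}:e\in B)$ is $\kappa_j$ if all edges of $B$ go to one pair of distinct nodes, and zero otherwise. It therefore equals the total weight of the folds on $B$ whose identifications $\varphi$ respects.

A *folding* $M$ is a set of folds with disjoint edge sets, and $\omega(M)$ is the product of their weights. The multigraph $H/M$ is obtained by deleting the folded edges and making the identifications. Applying (1) to the unfolded edges gives

$$h(H/M)=\sum_{M'\supseteq M}\omega(M'\setminus M)\,w(H/M').\tag{2}$$

The identifications divide $V(H)$ into classes. A class is *dead* if it does not contain the root and all edges at its vertices are folded. Otherwise it is *live*. Put

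$$z(M)=\#\{\text{dead classes}\},\qquad r(M)=|V(H)|-\#\{\text{classes}\},\qquad g(M)=z(M)-r(M).$$

Then $g(\emptyset)=0$, and Lemma D.2 gives

$$\|w(H/M)\|\le n^{(v(H)+g(M))/2+o(1)}.\tag{3}$$

We must cancel every nonempty folding with $g\ge0$. Call $M$ *tight* if $g(M)\ge g(M_0)$ for all $M_0\subseteq M$.

**Lemma D.3.** *Every folding $M'$ has a tight subset that contains all its tight subsets. This subset is nonempty if $M'\ne\emptyset$ and $g(M')\ge0$.*

*Proof.* We first show that $g$ is supermodular on the subsets $M$ of $M'$. The number $r(M)$ is the rank of the identified pairs in a graphic matroid, so it is submodular.

A dead class of $M$ is touched by no other fold of $M'$, so it is a dead class of $M'$. Conversely, a dead class of $M'$ is a dead class of $M$ exactly when $M$ contains all folds of $M'$ that touch it. Thus $z$ is a sum of functions of the form $\mathbf 1[M\supseteq M_C]$, and each is supermodular.

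Let $M_1,M_2\subseteq M'$ be tight and $M_0\subseteq M_1\cup M_2$. Then

$$g(M_0\cup M_1)\ge g(M_0)+g(M_1)-g(M_0\cap M_1)\ge g(M_0).$$

Adding $M_2$ in the same way gives $g(M_1\cup M_2)\ge g(M_0)$. So the union of all tight subsets is tight.

Any maximizer of $g$ over the subsets of $M'$ is tight. If $M'\neq\emptyset$ and $g(M')\ge0$, some maximizer is nonempty. ∎

**Lemma D.4.** *If $M$ is tight, then $H/M$ with its dead classes removed is a minor of $H$.*

*Proof.* A *link* is a pair of distinct vertices in the same class of $M$. The links form a graphic matroid of rank $r(M)$. For a dead class $C$, let $S_C$ consist of the links $\{x,y\}$ such that either $x,y\in C$, or both $x$ and $y$ have a neighbor in $C$.

Let $Y$ be a set of dead classes, and let $M_Y$ be the set of folds that touch a class in $Y$. If a fold touches $C$, then all its tails or all its heads lie in $C$. So every pair that it identifies belongs to $S_C$. Also $z(M_Y)\ge|Y|$. Tightness now gives

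$$\operatorname{rank}\bigcup_{C\in Y}S_C\ \ge\ r(M_Y)\ \ge\ r(M)-z(M)+|Y|.$$

By Lemma 2.2, some basis of the matroid has its links drawn from distinct sets $S_C$. This basis is a spanning tree of links in every class, and each of its links is assigned to a different dead class.

Draw an arc from each assigned dead class to the class containing its link. Every class has out-degree at most one, and live classes have out-degree zero. So the classes that reach a given live class form a tree directed toward it. These trees are disjoint and contain no loops.

For a class $C$ in one of these trees, let $\widehat C$ be the union of $C$ and its descendants. We claim that $\widehat C$ is connected by folded edges, and argue upward from the leaves. A leaf has no link, so it is a single vertex. Otherwise, each link $\{x,y\}$ of the spanning tree of $C$ is assigned to a child $C'\ne C$. Hence $x$ and $y$ both have neighbors in $C'$. These edges are folded because $C'$ is dead, and $\widehat{C'}$ is connected by induction. Every child is attached in this way, which proves the claim.

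Contract $\widehat C$ along folded edges for each live class $C$. Delete the remaining dead vertices and folded edges. Every unfolded edge has both ends in live classes, so the result is $H/M$ without its dead classes. ∎

### D.3 Proofs of the Expressivity Theorems

*Proof of Theorem 3.3.* Define $\mu$ on tight foldings $M$ recursively by

$$\sum_{M_0\subseteq M,\ M_0\text{ tight}}\mu(M_0)=\mathbf 1[M=\emptyset],$$

and set

$$b_H=\nu_H^{-1}\sum_{M\text{ tight}}\mu(M)\,\omega(M)\,h(H/M).$$

Each dead class contributes a scalar factor $n$ to $h(H/M)$. By Lemma D.4, $b_H$ is a combination of homomorphism counts of minors of $H$. Only $M=\emptyset$ contributes a term with $e(H)$ edges.

By (2),

$$\nu_Hb_H=\sum_{M'}\omega(M')\,w(H/M')\sum_{M\subseteq M',\ M\text{ tight}}\mu(M).$$

By Lemma D.3, the inner sum is 1 if the largest tight subset of $M'$ is empty, and 0 otherwise. So every surviving term other than $w(H)$ has $g(M')\le-1$. There are $n^{o(1)}$ foldings, each with $|\omega(M')|\le n^{o(1)}$. By (3) and Lemma D.2,

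$$\|\nu_Hb_H-\nu_H\psi_H\|\le n^{(v(H)-1)/2+o(1)}.$$

Divide by $\nu_H$. ∎

*Proof of Theorem 3.4.* On $\mathbb R^{\mathcal F_D}$ define $Uc=\sum_Hc_H\psi_H$ and $Bc=\sum_Hc_Hb_H$. The map $U$ is an isometry, and $\|B-U\|\le n^{-1/2+o(1)}$. So $B$ is injective.

Since $\mathcal F$ is minor-closed, the range of $B$ lies in $\mathcal H_D(\mathcal F)$. That space has dimension at most $|\mathcal F_D|$, so it equals the range of $B$. Its orthogonal projection $B(B^*B)^{-1}B^*$ is within $n^{-1/2+o(1)}$ of $UU^*$ in operator norm. Apply both projections to $y$. ∎

## E An Analysis of Noisy Isomorphism

By equivariance we take $\pi$ to be the identity. The lemmas of this appendix allow $\rho\in[0,1]$.

An *atom* is a connected pattern with at least one edge that stays connected when its root, if any, is deleted. Every connected graph has a non-cut vertex. So at either level, $\mathcal F$ has between $c_K$ and $(K+1)c_K$ atoms with $K$ edges.

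For patterns rooted at the same node, or both unrooted,

$$\mathbb E\,\psi_H(G)\psi_{H'}(G')=\rho^{e(H)}\mathbf 1[H=H'].\tag{4}$$

A given node other than the root lies in at most a fraction $2D/(n-1)$ of the copies of a pattern. Take two atoms rooted at different nodes, or one rooted and one not. Whether they are counted in the same graph or not, their signed counts satisfy

$$|\operatorname{Cov}|\le\frac{|\mathcal C_H\cap\mathcal C_{H'}|}{\sqrt{|\mathcal C_H||\mathcal C_{H'}|}}\le\sqrt{\frac{2D}{n-1}}.\tag{5}$$

### E.1 Concentration of the Score

**Lemma E.1.** *Take $N\le(\log n)^{O(1)}$ distinct atoms of one level, each with $K=O(\log\log n)$ edges. Put*

$$S_{uw}=\sum_Hb_H(G,u)\,b_H(G',w).$$

*For large $n$ and every even $q\le N$,*

$$\big\|S_{uw}-N\rho^K\mathbf 1[u=w]\big\|_q\le33\sqrt{qN}.$$

*At graph level the same holds with the nodes and the indicator omitted.*

*Proof.* By Theorem 3.3 and Lemma 2.3, replacing $b_H$ by $\psi_H$ changes the score by $o(1)$ in $L^q$. Call the new score $S$. By (4) and (5), it suffices to show $\|S-\mathbb ES\|_q\le32\sqrt{qN}$.

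Expand $\mathbb E(S-\mathbb ES)^q$. A term chooses, for each of the $q$ factors, an atom and two *partner* copies of it. The term vanishes if some edge is covered only once. It also vanishes if two partners coincide and share no edge with the other copies. Consider the remaining terms.

**Regular copies.** Call a node *bad* if it is $u$ or $w$, or if it is free in at least three copies. Call a copy *regular* if none of its free nodes is bad.

Each free node of a regular copy lies in exactly one other copy, which has the same edges at that node. The free nodes of an atom are connected, so this other copy is the same for all of them. It has $K$ edges, so the two edge sets are equal. The roots agree too, since this edge set meets $\{u,w\}$ only at the root.

Thus the regular copies are matched in identical pairs, edge-disjoint from everything else, and no copy is matched to its partner. After normalization and summation over placements, each matched pair contributes at most 1.

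**Irregular copies.** Suppose there are $d$ of them. Their entries, their overlap types, and their normalizations apart from powers of $n$ contribute at most $(qK)^{O(Kd)}$.

Each occurrence of a free node carries a factor $n^{-1/2}$. Each node other than $u,w$ has at most $n$ placements and at least two occurrences. Share this factor $n$ equally among its occurrences. Every occurrence then has weight at most 1, and every bad one has weight at most $n^{-1/6}$. The total is at most $n^{-d/6}$.

**Choices of atoms.** The matched pairs define a loopless multigraph of maximum degree two on the $q$ factors. The atom is constant on each component. There are $c\le q/2$ cycles, and every other component contains an irregular copy. So there are at most $N^{c+d}$ choices. Since $N(qK)^{O(K)}n^{-1/6}\le1$, each matching contributes at most $N^c$.

There are at most $8^q(2q)^{q-c}$ matchings with $c$ cycles. Indeed, choose the set of matched copies, and repeatedly give the first unmatched one a mate. There are at most $q$ steps. Exactly $c$ of them close a cycle, and in those the mate is forced. Hence

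$$\mathbb E(S-\mathbb ES)^q\le8^q\sum_{c\le q/2}(2q)^{q-c}N^c\le32^q(qN)^{q/2}.\qquad∎$$

### E.2 The Positive Results

*Proof of Theorem 4.1(1).* Fix $x$ with $\alpha(\mathcal F)<x<\rho^2$. Put

$$K=\Big\lceil\frac{2\log\log n}{\log(\rho^2/x)}\Big\rceil,\qquad N=\lceil x^{-K}\rceil.$$

For large $n$, $\mathcal F$ has $N$ atoms with $K$ edges at each level, and $N\rho^{2K}\ge\log^2n$. Use the functions $b_H/2$ as the encoder.

Apply Lemma E.1 with $q=2\lceil2\log n\rceil$, Markov's inequality and a union bound. With high probability, for all $u,w$,

$$S_{uw}=N\rho^K\big(\mathbf 1[u=w]+o(1)\big).$$

By Lemma 2.3, all outputs have size at most $n^{o(1)}$ with high probability. The reading errors therefore change each score by $o(1)$. Both matching rules return $\pi$.

At graph level the score is $(1+o(1))N\rho^K$ for a noisy copy, and $o(N\rho^K)$ for independent graphs. Thresholding it gives the test. ∎

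*Proof of Proposition 3.5.* Take $N=\lceil\log^3n\rceil$ rooted tree atoms with $K=O(\log\log n)$ edges, and take $G'=G$. Lemma E.1 gives $\|S_{uw}/N-I_{uw}\|_q\le33/\log n$ for even $q\le\log n$. Let

$$P(t)=\sum_{i=r+1}^{2r+1}\binom{2r+1}{i}t^i(1-t)^{2r+1-i},\qquad r=\Big\lceil\frac{c\log n}{\log\log n}\Big\rceil.$$

Then $P(1-t)=1-P(t)$ and $|P(t)|\le8^r(|t|^{r+1}+|t|^{2r+1})$. So the matrix $R_{uw}=P(S_{uw}/N)$ satisfies $\|R_{uw}-I_{uw}\|_q\le n^{-c+o(1)}$ for every fixed $q$.

By inclusion–exclusion, $\psi_H$ is a combination of $O_H(1)$ homomorphism counts with coefficients at most $n^{O_H(1)}$. In each of them, replace every factor $G$ by $RGR$. For $c$ large in terms of $H$, Hölder's inequality bounds the total error by $1/n$.

Now $R_{uw}$ is a sum of products $f(u)f'(w)$ of order-one signals of degree $O(rK)=O(\log n)$. The same is true of $(RGR)_{uw}$, because each scalar $f'^\top Gf$ is an order-one signal. After expansion, the sums over the vertices of each pattern separate. The result is an order-one output of degree $O_H(\log n)$. ∎

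### E.3 Gaussian Approximation

Fix $j$. Let $\Psi$ list the signed counts, in both $G$ and $G'$, of all atoms of $\mathcal F$ with at most $D$ edges. It contains the unrooted atoms, and the rooted atoms at each node $1,\dots,j$. Let $\mathbf b$ be the corresponding list of the $b_H$. Both vectors have dimension $n^{o(1)}$.

Let $K_i$ be the number of edges of coordinate $i$. Let $Z$ be a centered Gaussian vector with unit variances, in which the $G$ and $G'$ versions of coordinate $i$ have correlation $\rho^{K_i}$. All other correlations are zero.

**Lemma E.2.** *If all partial derivatives of $\phi$ of orders 1 to 3 are bounded by $\Lambda$, then*

$$|\mathbb E\phi(\mathbf b)-\mathbb E\phi(Z)|\le\Lambda n^{-1/2+o(1)}.$$

*Proof.* By Theorem 3.3 we may replace $\mathbf b$ by $\Psi$. We use Stein's method with resampling, in the spirit of Chatterjee (2008).

Let $\Delta_e$ denote the change in a function when $(G_e,G'_e)$ is replaced by an independent copy. Each $\Psi_i$ is multilinear and homogeneous of degree $K_i$ in centered variables. So for every $f$,

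$$\mathbb E[\Psi_if(\Psi)]=\frac1{2K_i}\sum_e\mathbb E[\Delta_e\Psi_i\,\Delta_ef(\Psi)].\tag{6}$$

Put $\tau_{il}=(2K_i)^{-1}\sum_e\Delta_e\Psi_i\Delta_e\Psi_l$. Differentiate $\mathbb E\phi(\sqrt t\,\Psi+\sqrt{1-t}\,Z)$ in $t$, with $Z$ independent of $\Psi$. Use (6) and Taylor's theorem on the $\Psi$ terms, and Gaussian integration by parts on the $Z$ terms. This bounds the error by

$$\Lambda n^{o(1)}\Big(\max_{i,l}\|\tau_{il}-\mathbb EZ_iZ_l\|+\max_i\sum_e\|\Delta_e\Psi_i\|_3^3\Big).$$

We have $\|\Delta_e\Psi_i\|^2\le4D/(n-1)$ and $\sum_e\|\Delta_e\Psi_i\|^2=2K_i$. By Lemma 2.3, the second maximum is at most $n^{-1/2+o(1)}$. By (4), (5) and (6), $\mathbb E\tau_{il}=\mathbb E\Psi_i\Psi_l$ is within $n^{-1/2+o(1)}$ of $\mathbb EZ_iZ_l$. It remains to bound the fluctuation of $\tau_{il}$.

Let the two atoms have $v_i$ and $v_l$ free vertices. Up to a factor $n^{-(v_i+v_l)/2+o(1)}$, $\tau_{il}$ is a sum over pairs of copies that share a distinguished edge. Each summand is a product of bounded independent factors, one per edge of the union. The factors on unshared edges are centered.

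Fix the overlap type, and split each shared factor into its mean and a centered part. This gives $n^{o(1)}$ cases. In a given case, let $s$ count the shared vertices other than a common root. The union has $v_i+v_l-s$ free vertices. Let $z$ count those that meet no centered factor. They are all shared, so $z\le s$. By Lemma D.1, the case contributes norm at most $n^{(z-s)/2+o(1)}$.

Suppose $z=s$. Then each of the $s$ shared vertices meets only shared edges, so its neighbors are shared. Start from the distinguished edge and use that the free vertices of an atom are connected. It follows that no free vertex of either copy meets a centered factor. So this case is a constant. Every nonconstant case therefore has norm at most $n^{-1/2+o(1)}$. ∎

### E.4 The Negative Result

*Proof of Theorem 4.1(2).*

**Outputs as polynomials in $\mathbf b$.** A homomorphism count is a product of counts of atoms. There is one for each branch at the root and one for each component without the root.

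By the last sentence of Theorem 3.3 and induction on the number of edges, each output equals $Q(\mathbf b)$ for a polynomial $Q$. It has weighted degree at most $D$, where coordinate $i$ has weight $K_i$. It involves only the unrooted atoms and the atoms at the given node, in the given graph. The same $Q$ serves all nodes and both graphs.

**Size of the coefficients.** Write $\|Q\|_\gamma^2=\mathbb EQ(Z)^2$. There are $n^{o(1)}$ possible monomials. The Hermite expansion bounds each coefficient by $n^{o(1)}\|Q\|_\gamma$.

Choose a smooth $\zeta_0:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put

$$\zeta(x)=\prod_i\zeta_0\big(x_i/(\log n)^{K_i}\big).$$

The derivatives of $\zeta Q$ up to order 3 are at most $n^{o(1)}\|Q\|_\gamma$. Those of $\zeta Q^2$ are at most $n^{o(1)}\|Q\|_\gamma^2$.

There are $O((\log n)^K)$ coordinates of weight $K$. So Chebyshev's inequality gives $\zeta(\mathbf b)=1$ with probability $1-o(1)$. Also $\zeta(Z)=1$ except with probability $e^{-\Omega(\log^2n)}$. Lemmas E.2 and 2.3 now give

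$$1\ge\mathbb E(\zeta Q^2)(\mathbf b)\ge\mathbb E(\zeta Q^2)(Z)-o(1)\|Q\|_\gamma^2\ge(1-o(1))\|Q\|_\gamma^2.$$

Hence $\|Q\|_\gamma\le2$.

**Replacement by Gaussians.** Take any event determined by the observed embeddings of the graphs, or of the nodes $1,\dots,j$, and by independent randomness. Its probability, as a function of the error-free outputs, is a Gaussian convolution of a $[0,1]$-valued function. Its derivatives of order $r\le3$ are therefore $O(\eta^{-r})$.

After composition with the functions $\zeta Q$, the derivatives up to order 3 are at most $(m/\eta)^3n^{o(1)}\le n^{0.3+o(1)}$. By Lemma E.2, replacing $\mathbf b$ by $Z$ changes the probability by $o(1)$, uniformly over events.

A standard Gaussian pair with correlation $t$ has a density with second moment $(1-t^2)^{-1}$ under the independent pair. Since $\rho^2<\alpha(\mathcal F)$,

$$\chi:=\prod_{K\ge1}(1-\rho^{2K})^{-(K+1)c_K}<\infty.$$

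**Testing.** Make the replacement under both hypotheses. By Cauchy–Schwarz, a test with false-positive rate $a$ has power at most $\sqrt{\chi a}+o(1)$.

**Alignment.** Let $\delta_n$ be the expected fraction of correctly matched nodes. By exchangeability and Jensen's inequality, the nodes $1,\dots,j$ are all correct with probability at least $\delta_n^j-o(1)$. In that event, under either matching rule, the identity is the best assignment on these $j$ nodes.

Consider the Gaussian model, and compare it with the law in which the rooted coordinates of the two graphs are independent. Leave the unrooted coordinates unchanged. Under this law $Y_1,\dots,Y_j$ are exchangeable given $X_1,\dots,X_j$, so the identity is best with probability $1/j!$. The density of the Gaussian model has second moment at most $\chi^j$. Hence

$$\limsup_n\delta_n^j\le\sqrt{\chi^j/j!}.$$

Taking $j$-th roots and letting $j\to\infty$ gives $\delta_n\to0$. ∎

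## F Growth Rates of Graph Families

**Lemma F.1.** *For admissible $\mathcal F$, the limit defining $\alpha(\mathcal F)$ exists, and $\alpha(\mathcal F)\le c_K^{-1/(K+1)}$ for all $K$.*

*Proof.* Given $\ell$, put $j=\lfloor\ell/(K+1)\rfloor$. Glue $j$ connected members with $K$ edges to the first $j$ vertices of a path with $\ell-jK$ edges. The result and the two ends of the path determine the sequence. So $c_\ell\ge c_K^j/(\ell+1)^2$. Hence $\liminf_\ell c_\ell^{1/\ell}\ge c_K^{1/(K+1)}$ for every $K$, which gives both claims. ∎

Let $\mathcal F\subseteq\mathcal T_k$ be admissible, and put $t=80(k+1)$ and $\Gamma=(4t+4)^t$. A *marked graph* is a member of $\mathcal F$ without isolated vertices, with at most $t$ marked vertices. Let $a_K$ count the marked graphs with $K$ edges up to isomorphism.

**Lemma F.2.** *If $x>0$, $\ell\ge10$ and $\sum_{\ell\le K<4\ell}a_Kx^K\le1/(4\Gamma)$, then $x\le\alpha(\mathcal F)$.*

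*Proof.* Take a marked graph with $K\ge10$ edges and a tree decomposition of width at most $k$. Assign each edge and each mark to a bag containing it. We can delete at most 20 tree nodes so that each remaining subtree carries at most $K/10$ edges and at most $t/10$ marks. The union $S$ of the deleted bags has at most $t/4$ vertices.

Group the edges by subtree, and let each edge assigned to a deleted node form its own group. Different groups meet only in $S$. Send each group to one of two halves at random.

The number of edges in the first half has variance at most $K^2/40$. Its number of marks outside $S$ has variance at most $t^2/40$. By Chebyshev's inequality, with positive probability each half has at most $3K/4$ edges and at most $3t/4$ marks outside $S$. Also mark the vertices of $S$ in each half. Both halves are then marked graphs.

To recover the original graph, choose a partial matching between the marks of the halves, and choose which marks to keep. There are at most $(t+1)^t4^t=\Gamma$ choices. So

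$$a_K\le\Gamma\sum_{K/4\le i\le3K/4}a_ia_{K-i}.$$

The partial sums $f_N=\sum_{\ell\le K\le N}a_Kx^K$ therefore satisfy $f_{N+1}\le1/(4\Gamma)+\Gamma f_N^2$. By induction $f_N\le1/(2\Gamma)$ for all $N$. Thus $\sum_Kc_Kx^K$ converges. ∎

The next proof attaches pendant blocks, as is done for labeled graphs by McDiarmid et al. (2005). Lemma F.2 lets us do this without controlling automorphisms.

*Proof of Theorem 4.2.* Write $\alpha=\alpha(\mathcal F)$. Lemma F.2 gives $\alpha>0$, and $\alpha<1$ because $\mathcal F$ contains all trees.

For every $\ell\ge10$ we have $\sum_{\ell\le K<4\ell}a_K\alpha^K\ge1/(4\Gamma)$, since otherwise Lemma F.2 would apply to some $x>\alpha$. Hence $\sum_Ka_K\alpha^K=\infty$.

A marked graph is a multiset of connected marked graphs, and $\alpha<1$. So the series of connected marked graphs also diverges at $\alpha$. Any unmarked graph can be given one mark. Therefore the series $M(x)$ of connected marked graphs with at least one mark satisfies $M(x)\to\infty$ as $x\uparrow\alpha$.

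Since $\mathcal F$ is closed under unions and gluing, there is a 2-connected graph $W\in\mathcal F'\setminus\mathcal F$. Take any sequence of graphs counted by $M$. Glue a copy of $W$ at every mark. Join each consecutive pair by a further copy of $W$, which meets each of the two in one marked vertex. The result is a connected member of $\mathcal F'$.

Its blocks isomorphic to $W$ are exactly the added copies. Removing their edges reveals the pieces, their marks, and their order up to reversal. So for $x\le1$,

$$2\sum_Kc_K(\mathcal F')x^K\ge\sum_{j\ge1}\big(x^{(t+1)e(W)}M(x)\big)^j.$$

The right side is infinite for some $x<\alpha$. Hence $\alpha(\mathcal F')\le x<\alpha$. ∎

*Proof of Theorem 4.3.*

**Upper bound for large $k$.** The class $\mathcal L_k$ contains all graphs on $k$ vertices. Put $K=\lceil k\log k\rceil$. Counting the graphs that contain a fixed spanning path gives

$$c_K\ge\frac1{k!}\binom{\binom k2-k+1}{K-k+1}\ge\Big(\frac{ck}{\log k}\Big)^K,$$

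where we used $k^{2k}\le e^{2K}$. By Lemma F.1, $\alpha(\mathcal T_k)\le\alpha(\mathcal L_k)=O(\log k/k)$.

**Lower bound for large $k$.** For large $K$, there are at most $(CK/\log^2K)^K$ unlabeled graphs with $K$ edges and no isolated vertices. This estimate goes back to Lupanov, and we include a proof.

Put $R=K/\log^2K$, and suppose the graph has $v=sK/\log K\le2K$ vertices. A spanning forest can be chosen in at most $4^v$ ways, and it has at least $v/2$ edges. The other $i\le K-v/2$ edges can be chosen in at most

$$\frac{v^{2i}}{i!}\le e^K(s^2R)^i\le\big(eR\max(1,s)^2e^{-s/4}\big)^K\le(CR)^K$$

ways, using $R\ge\sqrt K$. Summing over $v$ and $i$ proves the estimate.

Marks cost a further factor at most $4^K$. With $\ell=\lceil k\log k\rceil$, we get $a_K\le(C'k/\log k)^K$ for $\ell\le K<4\ell$, while $\Gamma=e^{O(\ell)}$. So Lemma F.2 applies to $\mathcal T_k$ with $x=c\log k/k$, for a small absolute constant $c>0$.

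**Order two.** Define two kinds of graphs with ordered terminals.

- A *strand* is either a path with at least two edges, or the series composition of a path with $i$ edges, a bundle, and a path with $i'$ edges, where $i+i'\ge1$. A rooted tree hangs at each non-terminal vertex of these paths.
- A *bundle* is the parallel composition of at least two members. At most one is a single edge, and the rest are strands.

Consider the minors of products $T\square K_2$ whose terminals come from one layer. They include a single edge. They are closed under parallel composition and under extending a terminal by an edge. Hanging trees is gluing at vertices. So all strands and bundles lie in $\mathcal L_2$.

The hanging trees and the series–parallel decomposition are determined by the graph and its terminals. Hence there are at most $(K+1)^2c_K(\mathcal L_2)$ strands with $K$ edges, and likewise for bundles. Their generating functions $S$ and $P$ by number of edges satisfy

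$$S=\frac{xy}{1-y}+\Big(\frac1{(1-y)^2}-1\Big)P,\qquad P\ge xS+\frac{1+x}2S^2.$$

Here $y=x+x^2+2x^3+4x^4+\cdots$ counts an edge together with a rooted tree.

Suppose $\alpha(\mathcal L_2)>1/4$. Then these series converge at $x=1/4$, where $0.35<y<1$. It follows that

$$S\ge0.134+1.36P\ge0.134+0.34S+0.85S^2.$$

This has no real solution, because $0.66^2<4\cdot0.134\cdot0.85$. Hence $\alpha(\mathcal L_2)\le1/4$. ∎
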